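# Coherent estimation of intermediate conditional expectiles: efficiency bounds and a critical dimension for Pareto tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel estimator of an intermediate conditional expectile is a coherent function of the observed losses. We determine how far it can be improved without giving up this property. We work in a conditional Pareto model with a $p$-dimensional covariate and a Lipschitz tail index below $1/2$, and consider all coherent estimators that are consistent under Pareto laws with finite variance. We bound their asymptotic bias and variance from below. The bound is exact when the expectile level is high enough for the conditional mean to be negligible. At such levels the kernel estimator is never optimal: its variance factor $\int K^2$ can be lowered, at best to $\exp\int K\log K$. For $p=1,2,3$, a coherent estimator that does not use the tail index reaches the resulting entropy bound. At equal worst-case bias, it reduces the variance of the best kernel estimator by 17%, 28% and 35% respectively. For $p\ge4$ and a tail index of at least $1/4$, the entropy bound cannot be approached. In no dimension can the worst-case asymptotic root mean squared error be reduced by more than 8.4%.

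**Keywords.** Coherent estimator, conditional expectile, efficiency bound, entropy, heavy tails, kernel smoothing.

## 1 Introduction

Expectiles (Newey and Powell, 1987) owe much of their place in risk management to coherence in the sense of Artzner et al. (1999), which they possess at all levels above $1/2$ (Bellini et al., 2014). The figure that is actually reported, however, is an estimate. Unless the estimator is itself coherent, a portfolio with larger losses may receive a smaller charge, and merging two portfolios may raise the total charge. Axioms for functions of the data are studied by Kou et al. (2013), Aichele et al. (2025) and Kania (2026). In particular, Aichele et al. (2025) represent coherent estimators as suprema of linear statistics, and show that common model-based estimators are not coherent.

The estimation of high expectiles of heavy-tailed laws goes back to Daouia et al. (2018). Girard et al. (2022) added a covariate $X\in\mathbb R^p$. At an intermediate level, their estimator is the expectile of a kernel-weighted empirical distribution, and is therefore coherent. When the conditional tail index $\gamma$ is below $1/2$, its asymptotic variance is proportional to
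$$\Sigma(\gamma)\int K^2,\qquad\text{where }\ \Sigma(\gamma)=\frac{2\gamma^3}{1-2\gamma}$$
and $K$ is the kernel. Daouia et al. (2023) extended the analysis to dependent data, and Girard et al. (2021) treated heteroscedastic regression models.

To our knowledge, no efficiency bound has been published for coherent estimators in this problem. The minimax bounds of Hall and Welsh (1984) and Drees (2001) involve neither a covariate nor a constraint on the estimator. In ordinary nonparametric regression, suitable local weighting gives the best trade-off between bias and variance (Sacks and Ylvisaker, 1978; Low, 1995; see also Fan, 1993). One might then expect that the only thing left to optimize is the kernel.

This is not the case. We show that, in a conditional Pareto model, the accuracy of a consistent coherent estimator is limited by two functions: a kernel $K$, and a function $\xi$ that moves the tail level according to the value of the covariate. The variance factor is at least $\int K^2\mathrm e^{\xi}$, and coherence bounds the moment generating function of $\xi$. Conversely, every such pair is realized by a coherent estimator, provided the level is high enough. The kernel estimator is the case $\xi=0$. Minimizing over centered $\xi$ turns $\int K^2$ into $\exp\int K\log K$, and the best kernel becomes exponential instead of triangular. This optimum is compatible with coherence for all $\gamma<1/2$ exactly when $p\le3$.

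Section 2 sets up the problem and Section 3 states the results. Section 4 compares the constants with those of the kernel estimator. The proofs are in the Appendix.

## 2 Coherent conditional expectile estimation

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\in\mathbb R^p\times\mathbb R$, with $p\ge1$. The density $g$ of $X$, a point $x$ and a norm $\|\cdot\|$ are fixed. We write $S$ for the unit ball and $|A|$ for the volume of a set $A$. Let $\varepsilon_n\in(0,1/2]$ and $\ell_n=\log(1/\varepsilon_n)$. The target is the conditional expectile $e_n$ of level $1-\varepsilon_n$ at $x$, which solves
$$(1-2\varepsilon_n)\,\mathbb E[(Y-e_n)_+\mid X=x]=\varepsilon_n\big(e_n-\mathbb E[Y\mid X=x]\big).\tag{2.1}$$

Fix $L>0$ and define a bandwidth $h_n$ and a rate $r_n$ by
$$r_n=Lh_n\ell_n=\big(n\varepsilon_nh_n^pg(x)\big)^{-1/2}.$$
This choice balances smoothing bias and standard deviation. Since kernels will be free to have any scale, the constant in $h_n$ is no restriction. We assume throughout:

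$(\mathcal D)$ One has $g(x)>0$ and $g(x')-g(x)=O(\|x'-x\|)$ as $x'\to x$. Moreover $\varepsilon_n\to0$ and $n\varepsilon_n/\ell_n^p\to\infty$.

The last condition is equivalent to $r_n\to0$.

An estimator is a measurable function $T_n$ of the sample. We write $T_n(y)$ for its value at the responses $y\in\mathbb R^n$, the covariates being fixed. It is *coherent* if, for every design,

- $T_n(y)\le T_n(y')$ whenever $y\le y'$ coordinatewise;
- $T_n(y+y')\le T_n(y)+T_n(y')$;
- $T_n(\lambda y+c\mathbf 1)=\lambda T_n(y)+c$ for all $\lambda\ge0$ and $c\in\mathbb R$.

Convex combinations and suprema of coherent estimators are coherent.

Put $u_i=(X_i-x)/h_n$. For a bounded, compactly supported density $K$, the kernel estimator $\widehat e_n$ of Girard et al. (2022) is the $(1-\varepsilon_n)$-expectile of the law giving $Y_i$ a mass proportional to $K(u_i)$. Here and below, a statistic based on an empty window is replaced by the sample mean. Then $\widehat e_n$ is coherent.

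Our lower bounds are proved in the Pareto model that Girard et al. (2022) use in their simulations, and so apply to any larger model. For $\gamma\in(0,1/2)$, let $\mathcal P(\gamma)$ be the set of laws such that
$$\mathbb P(Y>y\mid X=x')=y^{-1/\gamma(x')},\qquad y\ge1,$$
where $\gamma(\cdot):\mathbb R^p\to(0,1/2)$ is $L$-Lipschitz and $\gamma(x)=\gamma$.

We call $T_n$ *Pareto-consistent* if $T_n/e_n\to1$ in probability under each such law with a constant index in $(0,1/2)$. We say that $T_n$ has *accuracy $(b,s^2)$ at $\gamma$* if, under each fixed law in $\mathcal P(\gamma)$, the sequence $r_n^{-1}(T_n/e_n-1)$ is tight and each of its limit laws has mean in $[-b,b]$ and variance at most $s^2$.

Without coherence, accuracy $(0,0)$ is possible. A local average of the $\log Y_i$ estimates $\gamma(x)$ with error $O_{\mathbb P}(n^{-1/(p+2)})$, and the plug-in expectile has relative error $O_{\mathbb P}(\ell_nn^{-1/(p+2)})=o_{\mathbb P}(r_n)$. The bounds below thus measure the effect of coherence.

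## 3 Main results

### 3.1 A lower bound for coherent estimators

A *pair* $(K,\xi)$ consists of a probability density $K$ and a measurable real function $\xi$ on $\mathbb R^p$ such that $\int\|u\|K(u)\,du$ and $\int K^2\mathrm e^\xi$ are finite. Set
$$M(\Delta)=\int K\mathrm e^{\Delta\xi},\qquad \mathrm{kl}(\gamma',\gamma)=\gamma'\log\frac{\gamma'}{\gamma}+(1-\gamma')\log\frac{1-\gamma'}{1-\gamma}.$$
The pair is *feasible at $\gamma$* if
$$\log M(\gamma'-\gamma)\le\mathrm{kl}(\gamma',\gamma)\qquad\text{for all }\gamma'\in[0,1/2].\tag{3.1}$$
It is *strictly feasible* if (3.1) holds for every $\gamma\in(0,1/2]$, with strict inequality whenever $\gamma'\ne\gamma$. Differentiating at $\gamma'=\gamma$ shows that feasibility at some $\gamma\in(0,1/2)$ implies $\int K\xi=0$.

**Theorem 1.** *Assume $(\mathcal D)$. Let $T_n$ be coherent and Pareto-consistent, with accuracy $(b,s^2)$ at $\gamma\in(0,1/2)$. Then there is a pair $(K,\xi)$, feasible at $\gamma$, such that*
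$$b\ge\int\|u\|K(u)\,du\qquad\text{and}\qquad s^2\ge\Sigma(\gamma)\int K^2\mathrm e^{\xi}.\tag{3.2}$$

The estimator need not be symmetric, asymptotically linear or asymptotically normal, and no uniformity over distributions is assumed. The bound therefore cannot be evaded by the pointwise superefficiency that is common in nonparametric problems (Brown et al., 1997).

### 3.2 Estimation with covariate-dependent levels

We first construct an estimator for a *step pair*. This means that there are finitely many disjoint bounded Borel sets $A_j$ of positive volume such that $K=\pi_j/|A_j|$ and $\xi=\xi_j$ on $A_j$, with $\sum_j\pi_j=1$. Let $n_j$ be the number of indices with $u_i\in A_j$, and let $\overline Y$ be the mean of the responses in all the cells. The empirical Expected Shortfall of cell $j$, in the form of Rockafellar and Uryasev (2002), is the coherent statistic
$$\widehat{\mathrm{ES}}_j(t)=\inf_{z\in\mathbb R}\Big\{z+\frac1{n_j(t\wedge1)}\sum_{i:\,u_i\in A_j}(Y_i-z)_+\Big\},\qquad t>0.$$
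For $a\in(0,1/2]$, let $t_j(a)=(a^{-1}-1)\mathrm e^{-\xi_j}$ and $\lambda_j(a)=(1-a)\pi_j\mathrm e^{-a\xi_j}$. Define
$$Q_n(a)=\sum_j\lambda_j(a)\,\widehat{\mathrm{ES}}_j\big(\varepsilon_nt_j(a)\big)+\Big(1-\sum_j\lambda_j(a)\Big)\overline Y,\qquad \check e_n=\sup_{0<a\le1/2}Q_n(a).\tag{3.3}$$

If the pair is feasible at $a$, then (3.1) with $\gamma'=0$ gives $\sum_j\lambda_j(a)\le1$, so that $Q_n(a)$ is coherent. Formula (3.3) is modelled on the known representation of an expectile as a maximum of mixtures of the mean and an Expected Shortfall (Delbaen, 2013; Bellini et al., 2014). The new feature is that each cell has its own level.

Moving the level relies on the shape of the tail, so we need a second-order condition. Let $q(\cdot|x')$ be the conditional quantile function.

$(\mathcal H)$ There are $C\ge1$, $\varrho>0$ and functions $\gamma(\cdot)$, $\sigma(\cdot)$, with $\gamma(\cdot)$ and $\log\sigma(\cdot)$ both $C$-Lipschitz and $0<\gamma(x)<1/2$, such that for $\|x'-x\|\le1/C$ and $0<t<1/C$,
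$$\left|\frac{q(1-t|x')}{\sigma(x')t^{-\gamma(x')}}-1\right|\le Ct^\varrho\qquad\text{and}\qquad\mathbb E\big[|Y|\mid X=x'\big]\le C\sigma(x).$$
In addition, $\varepsilon_n^{\varrho\wedge\gamma(x)}=o(r_n)$.

This covers the Pareto and Burr examples of Girard et al. (2022) at high enough levels. The last requirement resembles the bias conditions in their extrapolation theorems; their result on intermediate levels does not need it. The laws in $\mathcal P(\gamma)$ satisfy $(\mathcal H)$ as soon as $\varepsilon_n^\gamma=o(r_n)$, for instance when $\varepsilon_n=n^{-\theta}$ with $1/(1+(p+2)\gamma)<\theta<1$. Write
$$d_n(u)=\frac{\gamma(x+h_nu)-\gamma(x)}{Lh_n},\qquad B_n(K)=\int Kd_n.$$

**Theorem 2.** *Assume $(\mathcal D)$.*

*(i) For each strictly feasible pair $(K,\xi)$, there is a coherent, Pareto-consistent estimator $T_n$ such that, under every law satisfying $(\mathcal H)$,*
$$\frac1{r_n}\Big(\frac{T_n}{e_n}-1\Big)-B_n(K)\xrightarrow{d}\mathcal N\Big(0,\ \Sigma(\gamma(x))\int K^2\mathrm e^\xi\Big).\tag{3.4}$$
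*For a step pair one may take $T_n=\check e_n$.*

*(ii) For each pair feasible at $\gamma\in(0,1/2)$, there is a coherent, Pareto-consistent estimator satisfying (3.4) under every law that satisfies $(\mathcal H)$ with $\gamma(x)=\gamma$.*

*(iii) The kernel estimator $\widehat e_n$ is Pareto-consistent and, under $(\mathcal H)$, satisfies (3.4) with $\xi=0$.*

For a general pair, the estimator uses partitions that are refined slowly with $n$; we give no explicit speed of refinement. On $\mathcal P(\gamma)$ we have $|d_n(u)|\le\|u\|$. Hence, **when $\varepsilon_n^\gamma=o(r_n)$, the accuracies at $\gamma$ of coherent Pareto-consistent estimators are exactly those satisfying (3.2) for some pair feasible at $\gamma$.**

Since $\xi$ has no effect on the bias, the kernel estimator can be improved law by law.

**Corollary 1.** *Assume $(\mathcal D)$. In each case below, there is a coherent, Pareto-consistent estimator that satisfies (3.4) under $(\mathcal H)$, with bias $B_n(K)$.*

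*(i) For any $p$ and any bounded, compactly supported, non-uniform density $K$, with a variance factor strictly smaller than $\int K^2$.*

*(ii) For $p\le3$ and any log-concave density $K$, with variance factor $\exp\int K\log K$.*

### 3.3 The entropy bound and the critical dimension

Rescaling a pair trades bias for variance and leaves $b^ps^2$ unchanged. Let $C_p(\gamma)$ be the infimum of $|S|\,b^ps^2/\Sigma(\gamma)$ over the accuracies at $\gamma$ of all coherent, Pareto-consistent estimators. Put
$$c_p=\frac{p^p\mathrm e^{-p}}{p!},\qquad\Lambda(\Delta)=-\log(1-\Delta)-\Delta.$$

**Theorem 3.** *Assume $(\mathcal D)$ and let $\gamma\in(0,1/2)$.*

*(i) One has $C_p(\gamma)\ge c_p$.*

*(ii) If $C_p(\gamma)=c_p$, then*
$$p\,\Lambda(\gamma'-\gamma)\le\mathrm{kl}(\gamma',\gamma)\qquad\text{for all }\gamma'\in[0,1/2].\tag{3.5}$$
*Conversely, if (3.5) holds and $\varepsilon_n^\gamma=o(r_n)$, then $C_p(\gamma)=c_p$ and the infimum is attained.*

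*(iii) Let $p\le3$ and $b>0$. A single coherent, Pareto-consistent estimator has accuracy $\big(b,\ c_p\Sigma(\gamma)/(|S|b^p)\big)$ at every $\gamma\in(0,1/2)$ such that $\varepsilon_n^\gamma=o(r_n)$.*

*(iv) If $p\ge4$ and $\gamma\ge1/4$, or if $p\gamma(1-\gamma)>1$, then $C_p(\gamma)>c_p$.*

The role of the dimension can be read from second moments. The optimal $\xi$ has variance $p$ under the optimal kernel. Condition (3.1) allows a variance of at most $1/(\gamma(1-\gamma))$, which decreases to $4$ as $\gamma\uparrow1/2$. In the borderline case $p=4$, the third-order term decides against attainment.

## 4 Comparison with the kernel estimator

Among kernel estimators, the constant $|S|\,b^ps^2/\Sigma(\gamma)$ is smallest for the triangular kernel $K\propto(1-\|u\|)_+$, where it equals
$$c_p^\triangle=\frac{2(p+1)p^p}{(p+2)^{p+1}}.$$
We call $(b^2+s^2)^{1/2}$ the *error* of an accuracy. For the estimators of Theorem 2, with equality in (3.2), it is the worst-case asymptotic root mean squared error over $\mathcal P(\gamma)$.

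**Corollary 2.** *Assume $(\mathcal D)$, $\gamma\in(0,1/2)$ and $\varepsilon_n^\gamma=o(r_n)$. Then $c_p\le C_p(\gamma)<c_p^\triangle$. The infimum of the error over coherent Pareto-consistent estimators, divided by its minimum over kernel estimators, equals*
$$\big(C_p(\gamma)/c_p^\triangle\big)^{1/(p+2)}\in(0.916,\,1).$$

| $p$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Variance ratio at equal bias, $c_p/c_p^\triangle$ | 0.828 | 0.722 | 0.648 | 0.593 | 0.550 |
| Error ratio, $(c_p/c_p^\triangle)^{1/(p+2)}$ | 0.939 | 0.922 | 0.917 | 0.917 | 0.918 |

The ratios are attained for $p\le3$, and are lower bounds for $p\ge4$. When (3.5) fails, Theorems 1 and 2 identify $C_p(\gamma)$ as the infimum of $|S|(\int\|u\|K)^p\int K^2\mathrm e^\xi$ under (3.1), but we have no closed form for it. These comparisons are asymptotic, and we make no claim about finite samples.

## 5 Appendix

We drop the index $n$ from $\varepsilon_n$, $\ell_n$, $h_n$ and $r_n$. Note that $h=o(r)$.

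### 5.1 Preliminary results

Let $K_*(u)=\mathrm e^{-\|u\|}/(|S|\,p!)$ and $\xi_*(u)=\|u\|-p$. If $U$ has density $K_*$, then $\|U\|$ is Gamma distributed with shape $p$. The pair $(K_*,\xi_*)$ therefore has $\log M=p\Lambda$. Put
$$\mathcal J(K,\xi)=|S|\Big(\int\|u\|K\Big)^p\int K^2\mathrm e^\xi.$$
Both $\mathcal J$ and $M$ are unchanged when $(K,\xi)$ is replaced by $(\lambda^pK(\lambda\,\cdot),\xi(\lambda\,\cdot))$. The first lemma rests on the classical maximum entropy argument (Cover and Thomas, 2006).

**Lemma 1.** *If $\int K\xi=0$, then $\mathcal J(K,\xi)\ge c_p$, with equality for $(K_*,\xi_*)$. If a sequence of pairs feasible at $\gamma$ satisfies $\mathcal J\to c_p$, then (3.5) holds.*

*Proof.* Rescale so that $\int\|u\|K=p$. Then $|S|p^p\exp\int K\log K_*=c_p$. The integral $\int K\log K$ is finite: it is at least $\int K\log K_*$ and, by Jensen's inequality, at most $\log\int K^2\mathrm e^\xi$. Let $U$ have density $K$, and consider the centered variable $N=\log K(U)+\xi(U)-\int K\log K$. Then
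$$\frac{\mathcal J(K,\xi)}{c_p}=\mathbb E[\mathrm e^N]\,\exp\int K\log\frac K{K_*}.$$
Both factors are at least $1$, and both equal $1$ for $(K_*,\xi_*)$.

Suppose that their product tends to $1$ along a sequence. Then $\mathbb E[\mathrm e^N-1-N]\to0$, so $N\to0$ in probability. By Pinsker's inequality $\int|K-K_*|\to0$, so $K_*(U)/K(U)\to1$ in probability. Hence $\xi(U)=\|U\|-p+o_{\mathbb P}(1)$ converges in law to a centered Gamma variable with shape $p$. Fatou's lemma and (3.1) give (3.5). $\square$

**Lemma 2.** *The pair $(K_*,\xi_*)$ is strictly feasible if $p\le3$. Condition (3.5) fails if $p\ge4$ and $\gamma\in[1/4,1/2)$, or if $p\gamma(1-\gamma)>1$.*

*Proof.* Let $\Delta=\gamma'-\gamma$. If $\Delta<0$, Pinsker's inequality gives $3\Lambda(\Delta)\le3\Delta^2/2<2\Delta^2\le\mathrm{kl}(\gamma',\gamma)$. If $\Delta>0$, then $\Delta<1/2$ and
$$\mathrm{kl}(\gamma',\gamma)=\int_0^\Delta\frac{z\,dz}{(\gamma'-z)(1-\gamma'+z)}\ge\int_0^\Delta\frac{4z\,dz}{1-4z^2}\ge2\Delta^2+4\Delta^4,$$
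while
$$3\Lambda(\Delta)\le\tfrac32\Delta^2+\Delta^3+\frac{3\Delta^4}{4(1-\Delta)}\le2\Delta^2+\tfrac32\Delta^4.$$
This proves the first claim. For $\gamma'=1/2$ and $0<\Delta\le1/4$,
$$\mathrm{kl}(\gamma',\gamma)=\int_0^\Delta\frac{4z\,dz}{1-4z^2}<\int_0^\Delta\frac{4z\,dz}{1-z}=4\Lambda(\Delta).$$
Finally, as $\Delta\to0$, the two sides of (3.5) are equivalent to $p\Delta^2/2$ and $\Delta^2/(2\gamma(1-\gamma))$. $\square$

**Lemma 3.** *Let $(K,\xi)$ be a pair with $\int K\xi=0$. There are step pairs $(K^{(m)},\xi^{(m)})$ with $M^{(m)}\le M$ everywhere, such that*
$$\int(1+\|u\|)\,|K^{(m)}-K|\to0\qquad\text{and}\qquad\int(K^{(m)})^2\mathrm e^{\xi^{(m)}}\to\int K^2\mathrm e^\xi.$$

*Proof.* Partition $(-m,m]^p$ into dyadic cubes $A_j$, $j\ge1$, of side $2^{-m}$. Put $\pi_j=\int_{A_j}K$ and $\xi_j=\pi_j^{-1}\int_{A_j}K\xi$. Define $\pi_0$ and $\xi_0$ in the same way from the complement $O_m$ of $(-m,m]^p$, and assign them to the cell $A_0=(m,m+R]^p$, where $R=\pi_0^{-1}\int_{O_m}\|u\|K$. Cells of zero mass are discarded. Jensen's inequality gives $M^{(m)}\le M$.

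Since $m=O(R)$, we have $\int_{A_0}(1+\|u\|)K^{(m)}=O(\pi_0R)\to0$. Lemma 1, applied to $(K\mathbb 1_{O_m}/\pi_0,\ \xi-\xi_0)$, gives
$$\frac{\pi_0^2\mathrm e^{\xi_0}}{|A_0|}\le\frac{|S|}{c_p}\int_{O_m}K^2\mathrm e^\xi\to0.$$
For $j\ge1$, the Jensen and Cauchy–Schwarz inequalities give
$$\pi_j^2\mathrm e^{\xi_j}\le\Big(\int_{A_j}K\mathrm e^{\xi/2}\Big)^2\le|A_j|\int_{A_j}K^2\mathrm e^\xi.$$
By Lebesgue's differentiation theorem, $K^{(m)}\to K$ almost everywhere, and $\xi^{(m)}\to\xi$ almost everywhere on $\{K>0\}$. Fatou's lemma and the last two displays yield the second limit. Since $\int(1+\|u\|)K^{(m)}\to\int(1+\|u\|)K$, Scheffé's lemma yields the first. $\square$

The next two lemmas follow the computations of Girard et al. (2022), but retain the smoothing bias. In them, $\gamma=\gamma(x)$ and $\sigma(x)=1$. Let $\mu_k=\mathbb E[(\mathrm e^{\gamma W}-1)^k]$, where $W$ is standard exponential, and let $y_0=(\gamma/(1-\gamma))^\gamma$. In particular,
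$$\mu_1=\frac\gamma{1-\gamma},\qquad\mu_2=\frac{2\gamma^2}{(1-\gamma)(1-2\gamma)}.$$

**Lemma 4.** *Assume $(\mathcal H)$ and let $0\le k<1/\gamma$. Locally uniformly in $y>0$ and $u\in\mathbb R^p$,*
$$\varepsilon^{-1}\mathbb E\big[(\varepsilon^\gamma Y-y)^k\mathbb 1_{\{\varepsilon^\gamma Y>y\}}\mid X=x+hu\big]=\mu_ky^{k-1/\gamma}\Big(1+\frac{r\,d_n(u)}\gamma+o(r)\Big).\tag{5.1}$$
*Moreover $\varepsilon^\gamma e_n=y_0+o(r)$. For a Pareto law with constant index, (5.1) and $\varepsilon^\gamma e_n\to y_0$ hold without the last requirement of $(\mathcal H)$.*

*Proof.* Write $\gamma'=\gamma(x+hu)$, $z=y\varepsilon^{-\gamma}$ and $Y=q(1-\mathrm e^{-W}|x+hu)$. Since $h\ell\to0$, the event $\{Y>z\}$ is contained in $\{W\ge\ell-c\}$ for a constant $c$. On the latter event, $Y$ lies between the two variables $(1\pm\eta)\mathrm e^{\gamma'W}$, where $\eta=O(h+\varepsilon^\varrho)=o(r)$. If $c$ is large, these also exceed $z$ only on that event.

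Their $k$th excess moments over $z$ equal $\mathbb E[(\mathrm e^{\gamma'W}-1)^k]\,z^k(z/(1\pm\eta))^{-1/\gamma'}$. The first factor is $\mu_k+O(h)$, and
$$z^{1/\gamma-1/\gamma'}=1+\ell(\gamma'-\gamma)/\gamma+O(h+h^2\ell^2).$$
As $\ell(\gamma'-\gamma)=r\,d_n(u)$, this proves (5.1).

By (5.1), Equation (2.1) for $y=\varepsilon^\gamma e_n$ takes the form $\mu_1y^{1-1/\gamma}-y=o(r)+O(\varepsilon^\gamma)$ near $y_0$. The left-hand side vanishes at $y_0$ with derivative $-1/\gamma$. Since (2.1) has a unique root, the claims on $e_n$ follow. $\square$

For a bounded, compactly supported density $\kappa$, define
$$\Psi_\kappa(y)=\frac{\sum_i\kappa(u_i)(\varepsilon^\gamma Y_i-y)_+}{\varepsilon\sum_i\kappa(u_i)},$$
and let $D_\kappa(y)$ be $r$ times the centered numerator.

**Lemma 5.** *Under $(\mathcal H)$, or under a Pareto law with constant index below $1/2$, locally uniformly in $y>0$,*
$$\Psi_\kappa(y)=\mu_1y^{1-1/\gamma}\big(1+rB_n(\kappa)/\gamma\big)+rD_\kappa(y)+o_{\mathbb P}(r).$$
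*The processes $D_\kappa$ are tight in the space of continuous functions on each compact subinterval of $(0,\infty)$. Moreover $D_\kappa(y)\xrightarrow{d}\mathcal N(0,\mu_2y^{2-1/\gamma}\int\kappa^2)$, jointly and with independent limits for densities carried by disjoint sets.*

*Proof.* The denominator equals $r^{-2}(1+O(h)+O_{\mathbb P}(r\sqrt\varepsilon))$. The expansion then follows from (5.1) with $k=1$.

Taking $k=2$ gives the variance. For $2<k<1/\gamma$, the sum of the $k$th absolute moments of the summands of $D_\kappa(y)$ is $O(r^{k-2})$, so Lyapunov's theorem applies. For densities carried by disjoint sets, the covariance is $O(\varepsilon h^p)$. Finally, $k=0$ gives $\mathbb E(D_\kappa(y)-D_\kappa(y'))^2=O(|y-y'|^2)$, and Kolmogorov's criterion gives tightness. $\square$

**Lemma 6.** *Let $f$ be continuous on a product $\Theta\times I$ of compact metric spaces, and suppose that each $f(\theta,\cdot)$ has a unique maximizer $z_\theta$. If $R_n$ is tight in $C(\Theta\times I)$, then uniformly in $\theta$,*
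$$\max_{z\in I}\,(f+rR_n)(\theta,z)=(f+rR_n)(\theta,z_\theta)+o_{\mathbb P}(r).$$

*Proof.* By compactness, the maximizers $\widehat z_\theta$ of the left-hand side converge to $z_\theta$ in probability, uniformly in $\theta$. The remainder lies between $0$ and $r\,(R_n(\theta,\widehat z_\theta)-R_n(\theta,z_\theta))$. $\square$

The last lemma lets us take expectations in the lower bound without moment assumptions on the estimator.

**Lemma 7.** *Let $T_n$ be coherent, with $T_n/e_n\to1$ in probability under a law in $\mathcal P(\gamma)$. There are events $G_n$, depending only on the design, such that $\mathbb P(G_n)\to1$ and $\mathbb 1_{G_n}T_n/e_n$ is uniformly integrable.*

*Proof.* Write $Y_i=\exp(\gamma(X_i)W_i)$, with independent standard exponential $W_i$. Let $\mathbb P_X$ denote probability given the design, and let $G_n=\{\mathbb P_X(T_n>2e_n)\le1/2\}$. Markov's inequality gives $\mathbb P(G_n)\to1$.

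Take $m$ independent copies of $(W_1,\dots,W_n)$, keeping the same design. Their coordinatewise maximum is stochastically smaller than $(W_i+\log m)_i$. By monotonicity and homogeneity, the maximum of the $m$ resulting copies of $T_n$ is stochastically smaller than $\sqrt m\,T_n$. Thus, on $G_n$,
$$\mathbb P_X(T_n\le2\sqrt m\,e_n)^m\ge1/2,\qquad\text{so that}\qquad\mathbb P_X(T_n>2\sqrt m\,e_n)\le\frac{\log2}m.$$
Since $T_n\ge0$, uniform integrability follows. $\square$

### 5.2 Proofs of main results

#### 5.2.1 Proof of Theorem 1

The idea is to extract $K$ and $\xi$ from the gradient of the estimator.

Let $\rho=\frac12\min(\gamma,\frac12-\gamma)$ and $\delta(x')=\min(L\|x'-x\|,\rho)$. With independent standard exponential variables $W_i$, independent of the design, set
$$Y_i^\pm=\exp\big((\gamma\pm\delta(X_i))W_i\big),\qquad Y_i^{(\gamma')}=\exp(\gamma'W_i).$$
The samples $Y^\pm$ come from laws in $\mathcal P(\gamma)$ and have the same target $e_n$. Let $\tau_n^\pm=r^{-1}(T_n(Y^\pm)/e_n-1)$. We pass to subsequences without changing notation. We may then assume that $(\tau_n^-,\tau_n^+)\xrightarrow{d}(Z^-,Z^+)$, with $|\mathbb EZ^\pm|\le b$ and $\operatorname{Var}Z^-\le s^2$.

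Let $w_i\in[0,1]$ be the right partial derivative of $T_n$ in its $i$th response at $Y^-$. A convex function is differentiable almost everywhere. By homogeneity and convexity we thus have, almost surely,
$$\sum_iw_iY_i^-=T_n(Y^-),\qquad\sum_iw_iy_i\le T_n(y)\quad\text{for all }y\in\mathbb R^n.\tag{5.2}$$
Put $v_0=\ell+\log(\gamma/(1-\gamma))$ and $v_i=W_i-v_0$. By Lemma 4, $e_n\sim\mathrm e^{\gamma v_0}$. Let $\Pi_n$ be the random measure on $\mathbb R^p\times\mathbb R$ with mass $w_iY_i^-/e_n$ at $(u_i,v_i)$. Its total mass is $T_n(Y^-)/e_n$. With $G_n$ given by Lemma 7 for the sample $Y^-$, let $\overline\Pi_n=\mathbb E[\mathbb 1_{G_n}\Pi_n]$. The total mass of $\overline\Pi_n$ tends to $1$.

*Step 1: two consequences of convexity.* Let $\gamma'\in(0,1/2)$ and $\Delta=\gamma'-\gamma$. Since $Y_i^-\mathrm e^{\Delta W_i}\le Y_i^{(\gamma')}$, relation (5.2), Pareto-consistency and Lemma 4 give
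$$\int\mathrm e^{\Delta v}\,d\Pi_n\le\frac{T_n(Y^{(\gamma')})}{\mathrm e^{\Delta v_0}e_n}\xrightarrow{\mathbb P}\Big(\frac{\gamma'(1-\gamma)}{\gamma(1-\gamma')}\Big)^{\gamma'}=\frac{1-\gamma}{1-\gamma'}\,\mathrm e^{\mathrm{kl}(\gamma',\gamma)}.\tag{5.3}$$
Since $Y_i^+-Y_i^-\ge2\delta(X_i)W_iY_i^-$, relation (5.2) also gives
$$2\int\min\Big(\|u\|,\frac\rho{Lh}\Big)\frac{v+v_0}\ell\,d\Pi_n\le\tau_n^+-\tau_n^-.\tag{5.4}$$
The integrand in (5.4) is nonnegative on the support of $\Pi_n$, and converges to $\|u\|$ locally uniformly.

Use (5.3) with one positive and one negative $\Delta$ to control $v$, and then (5.4) to control $u$. For each $\eta>0$, this gives a compact set whose complement has $\Pi_n$-mass at most $\eta$, with probability at least $1-\eta$ for large $n$. By uniform integrability, $(\overline\Pi_n)$ is tight. We may assume that it converges weakly to a probability measure $\Pi$.

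Multiply the integrands in (5.3) and (5.4) by a continuous, compactly supported function with values in $[0,1]$, and the integrals by $\mathbb 1_{G_n}$. The left-hand sides become uniformly integrable. Pass to joint limits in law, take expectations, and let the cutoff increase to $1$. This yields
$$\int\mathrm e^{\Delta v}\,d\Pi\le\frac{1-\gamma}{1-\gamma'}\,\mathrm e^{\mathrm{kl}(\gamma',\gamma)},\qquad\int\|u\|\,d\Pi\le\frac{\mathbb EZ^+-\mathbb EZ^-}2\le b.\tag{5.5}$$

*Step 2: the form of $\Pi$.* By convexity, $w_i$ is nondecreasing in $W_i$ when all other variables are fixed. The event $G_n$ does not depend on $W_i$. Hence $\overline\Pi_n$ has a density of the form
$$F_n(u,v)\,\mathrm e^{-\theta_n(u)v},\qquad\theta_n(u)=1-\gamma+\delta(x+hu),$$
where $F_n(u,\cdot)$ is nondecreasing and vanishes on $(-\infty,-v_0)$.

Such a function is a mixture of indicators of half-lines $(z,\infty)$. After normalization, $\overline\Pi_n$ is therefore the law of $(U_n,\ \Xi_n+\mathcal E/\theta_n(U_n))$, where $\mathcal E$ is standard exponential and independent of $(U_n,\Xi_n)$. The sequence $(U_n,\Xi_n)$ is tight, and $\theta_n(U_n)\to1-\gamma$ in probability. So $\Pi$ is the law of
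$$\Big(U,\ \Xi+\frac{\mathcal E}{1-\gamma}\Big),$$
with $\mathcal E$ independent of $(U,\Xi)$. Now (5.5) reads
$$\mathbb E\,\mathrm e^{(\gamma'-\gamma)\Xi}\le\mathrm e^{\mathrm{kl}(\gamma',\gamma)},\qquad\mathbb E\|U\|\le b.\tag{5.6}$$
By Fatou's lemma, the first inequality extends to $\gamma'\in\{0,1/2\}$.

*Step 3: an information inequality.* Let $\nu(du,dv)=(\gamma^{-1}-1)\mathrm e^{-v}\,du\,dv$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. Uniformly on compact sets, $nr^2$ times the density of $(u_i,v_i)$ converges to the density of $\nu$.

Let $\zeta\ge0$ be continuous and compactly supported, with $\partial_v\zeta$ continuous. Let $\varphi$ be bounded and continuously differentiable, with $0\le\varphi'\le1$ and $\varphi'=1$ on $[-A,A]$. Almost everywhere,
$$\frac{\partial\tau_n^-}{\partial W_i}=\frac{(\gamma-\delta(X_i))\,w_iY_i^-}{r\,e_n}.$$
The variable $\tau_n^-$ is locally Lipschitz in $W_i$. Integrating by parts in each $W_i$ and summing gives, for large $n$,
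$$\mathbb E\Big[\varphi'(\tau_n^-)\int\big(\gamma-\delta(x+hu)\big)\zeta\,d\Pi_n\Big]=\mathbb E\Big[\varphi(\tau_n^-)\ r\sum_i(\zeta-\partial_v\zeta)(u_i,v_i)\Big].$$
The summands on the right are independent and centered. Moreover $\operatorname{Var}\varphi(\tau_n^-)\to\operatorname{Var}\varphi(Z^-)\le s^2$. By the Cauchy–Schwarz inequality, the right-hand side is at most $s\|\zeta-\partial_v\zeta\|_\nu+o(1)$. The left-hand side is at least
$$\gamma\int\zeta\,d\Pi-\gamma\|\zeta\|_\infty\mathbb P(|Z^-|\ge A)-o(1),$$
because $\mathbb 1_{G_n}T_n(Y^-)/e_n\to1$ in $L^1$. Letting $A\to\infty$, we obtain
$$\gamma\int\zeta\,d\Pi\le s\,\|\zeta-\partial_v\zeta\|_\nu.\tag{5.7}$$

Now let $\chi\ge0$ be continuous and compactly supported, and put $\zeta(u,v)=\mathrm e^v\int_v^\infty\chi(u,z)\mathrm e^{-z}dz$. Then $\zeta-\partial_v\zeta=\chi$. The function $\zeta$ vanishes for large $\|u\|$ or large $v$, and is $O(\mathrm e^v)$ as $v\to-\infty$. Cutting it off smoothly on $[-m-1,-m]$ changes $\zeta-\partial_v\zeta$ by a function of squared norm $O(\mathrm e^{-m})$. So (5.7) applies to $\zeta$. With a further independent standard exponential variable $\mathcal E'$, it states that
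$$\gamma\,\mathbb E\,\chi(U,\Xi+\Gamma)\le s\|\chi\|_\nu,\qquad\text{where }\ \Gamma=\frac{\mathcal E}{1-\gamma}+\mathcal E'.\tag{5.8}$$
By the Riesz representation theorem, the law of $(U,\Xi+\Gamma)$ has a density with respect to $\nu$, of norm at most $s/\gamma$. Thus (5.8) holds for every measurable $\chi\ge0$, and $U$ has a Lebesgue density $K$.

*Step 4: conclusion.* By (5.6), $\Xi$ is integrable. Let $\xi(u)=\mathbb E[\Xi\mid U=u]$. Then (5.6) and Jensen's inequality give (3.1) and the first part of (3.2).

In (5.8), take $\chi(u,v)=f(u)\,(\mathrm e^{\gamma(v-\xi(u))}-1)_+$ with $f\ge0$. This function is convex in $v$, and $\mathbb E\,\mathrm e^{\gamma\Gamma}=1/(1-2\gamma)$. Jensen's inequality given $(U,\Gamma)$, and a direct integration, show that
$$\mathbb E\,\chi(U,\Xi+\Gamma)\ge\frac{2\gamma}{1-2\gamma}\int fK,\qquad\|\chi\|_\nu^2=\frac{2\gamma}{1-2\gamma}\int f^2\mathrm e^{-\xi}.$$
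Choose $f=K\mathrm e^\xi\mathbb 1_{H_m}$, where $H_m=\{u:\|u\|+K(u)+|\xi(u)|\le m\}$. Then (5.8) gives $s^2\ge\Sigma(\gamma)\int_{H_m}K^2\mathrm e^\xi$. Letting $m\to\infty$ completes the proof. $\square$

#### 5.2.2 Proof of Theorem 2

By homogeneity we take $\sigma(x)=1$. In the expansions below, $\gamma$ denotes the true value $\gamma(x)$.

*The kernel estimator.* The variable $y=\varepsilon^\gamma\widehat e_n$ is the unique root of $(1-2\varepsilon)\Psi_K(y)=y-\varepsilon^\gamma\overline Y_K$, where the weighted mean $\overline Y_K$ is $O_{\mathbb P}(1)$. Under $(\mathcal H)$, Lemmas 4 and 5 therefore give
$$r^{-1}(\widehat e_n/e_n-1)=B_n(K)+\gamma D_K(y_0)/y_0+o_{\mathbb P}(1).$$
The limiting variance is $\gamma^2\mu_2y_0^{-1/\gamma}\int K^2=\Sigma(\gamma)\int K^2$. Under a Pareto law with constant index, the same argument gives consistency, since it then only needs $\varepsilon^\gamma\to0$. This proves (iii).

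*Step pairs.* Let $\kappa_j=\mathbb 1_{A_j}/|A_j|$. For $\varepsilon t\le1$,
$$\varepsilon^\gamma\,\widehat{\mathrm{ES}}_j(\varepsilon t)=\inf_y\{y+\Psi_{\kappa_j}(y)/t\}.$$
The criterion is convex, and its limit has the unique minimizer $t^{-\gamma}$. With probability tending to $1$, the infimum may thus be restricted to a compact subinterval of $(0,\infty)$. Lemmas 5 and 6 give, locally uniformly in $t>0$,
$$\varepsilon^\gamma\,\widehat{\mathrm{ES}}_j(\varepsilon t)=\frac{t^{-\gamma}}{1-\gamma}\big(1+rB_n(\kappa_j)\big)+\frac rtD_{\kappa_j}(t^{-\gamma})+o_{\mathbb P}(r).\tag{5.9}$$
Under $(\mathcal H)$ we have $\varepsilon^\gamma\overline Y=o_{\mathbb P}(r)$. Substituting in (3.3) gives, uniformly in $a\in[a_0,1/2]$ for any $a_0>0$,
$$Q_n(a)/e_n=M(\gamma-a)\,\mathrm e^{-\mathrm{kl}(\gamma,a)}+rR_n(a)+o_{\mathbb P}(r),\tag{5.10}$$
where $R_n$ is tight in $C[a_0,1/2]$. With $t_j=t_j(\gamma)$,
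$$R_n(\gamma)=B_n(K)+(1-\gamma)\sum_j\pi_jt_j^{\gamma-1}D_{\kappa_j}(t_j^{-\gamma}).$$
By Lemma 5, $R_n(\gamma)-B_n(K)$ is asymptotically centered normal, with variance
$$(1-\gamma)^2\mu_2\sum_j\frac{\pi_j^2}{t_j|A_j|}=\Sigma(\gamma)\int K^2\mathrm e^\xi.$$
Under any Pareto law with constant index below $1/2$, (5.10) still holds with a remainder $o_{\mathbb P}(1)$.

Suppose that the pair is strictly feasible. The leading term of (5.10) then has its unique maximum, equal to $1$, at $a=\gamma$. For $a\le a_0$, the convex combination $Q_n(a)$ is at most $\overline Y\vee\max_j\widehat{\mathrm{ES}}_j(\varepsilon t_j(a_0))$. By (5.9), this is below $e_n/2$ with probability tending to $1$ when $a_0$ is small. Pareto-consistency of $\check e_n$ follows, and Lemma 6 gives (3.4).

Suppose instead that the pair is feasible at a given value $\gamma_0$. Take any kernel estimator $\widehat e_n$, put $\eta_n=\sqrt r\wedge1$, and define the coherent estimator
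$$T_n=\max\big\{Q_n(\gamma_0),\ (1-\eta_n)\widehat e_n+\eta_n\overline Y\big\}.$$
Under a Pareto law with constant index, the second term is consistent, and $Q_n(\gamma_0)/e_n$ has a limit at most $1$ by (3.1) and (5.10). So $T_n$ is Pareto-consistent. Under $(\mathcal H)$ with $\gamma(x)=\gamma_0$, the two terms are $e_n(1+O_{\mathbb P}(r))$ and $e_n(1-\sqrt r+O_{\mathbb P}(r))$. Then $T_n=Q_n(\gamma_0)$ with probability tending to $1$, and (3.4) follows.

*General pairs.* The step pairs of Lemma 3 inherit feasibility and strict feasibility. Let $T_n^{(m)}$ be the corresponding estimators.

Call a family of laws satisfying $(\mathcal H)$ *bounded* if they share the constant $C$, if $\gamma(x)$ stays in a compact subset of $(0,1/2)$, and if $\varrho\wedge\gamma(x)\ge\varrho_0$ for some $\varrho_0$ with $\varepsilon^{\varrho_0}=o(r)$. The estimates in Lemmas 4 and 5 are uniform over a bounded family. Lemma 6 applies with $\gamma(x)$ included in the parameter $\theta$. For fixed $m$, the convergence (3.4) for $T_n^{(m)}$ is therefore uniform over bounded families, in Lévy distance. In case (ii), the families are restricted to $\gamma(x)=\gamma_0$. Likewise, Pareto-consistency is uniform over compact sets of indices.

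The laws satisfying $(\mathcal H)$ form an increasing union of bounded families $\mathcal H_m$. Choose $m_n\to\infty$ so slowly that, for $m=m_n$, the Lévy distance over $\mathcal H_m$ and the consistency error over indices in $[1/m,1/2-1/m]$ both tend to $0$. Since $|d_n(u)|\le(C/L)\|u\|$, Lemma 3 shows that $B_n(K^{(m_n)})-B_n(K)\to0$ and that the variances converge. The estimator $T_n^{(m_n)}$ has the required properties. $\square$

#### 5.2.3 Proof of Corollary 1

(i) Let $\eta=2/\|K\|_\infty$ and $\xi=\eta(\int K^2-K)$. Then $\int K\xi=0$, and $\xi$ takes its values in an interval of length $2$. Hoeffding's lemma and Pinsker's inequality give, for $\Delta=\gamma'-\gamma\ne0$,
$$\log M(\Delta)\le\Delta^2/2<\mathrm{kl}(\gamma',\gamma).$$
The pair is thus strictly feasible. The function $z\mapsto z\mathrm e^{-\eta z}$ is strictly concave on $[0,\|K\|_\infty]$. Apply Jensen's inequality to the nondegenerate variable $K(U)$, where $U$ has density $K$. This gives $\int K^2\mathrm e^\xi<\int K^2$, and Theorem 2(i) concludes.

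(ii) Take $\xi=\int K\log K-\log K$ on $\{K>0\}$, so that $\int K^2\mathrm e^\xi=\exp\int K\log K$. For a log-concave density on $\mathbb R^p$, the function $t\mapsto\log(t^p\int K^t)$ is concave on $(0,\infty)$ (Fradelizi et al., 2016). Bounding its value at $1-\Delta$ by its tangent at $1$ gives $\log M(\Delta)\le p\Lambda(\Delta)$. The pair is strictly feasible by Lemma 2, and Theorem 2(i) applies. $\square$

#### 5.2.4 Proof of Theorem 3

By Theorem 1, each accuracy satisfies $|S|b^ps^2/\Sigma(\gamma)\ge\mathcal J(K,\xi)$ for a pair feasible at $\gamma$. Lemma 1 then gives (i) and the first half of (ii).

Condition (3.5) says exactly that $(K_*,\xi_*)$ is feasible at $\gamma$. Theorem 2(ii) therefore gives the second half of (ii). For (iii), rescale $(K_*,\xi_*)$ so that $\int\|u\|K=b$, and apply Lemma 2 and Theorem 2(i). Statement (iv) follows from (i), (ii) and Lemma 2. $\square$

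#### 5.2.5 Proof of Corollary 2

By Theorem 2(iii), the best accuracy of the kernel estimator is $(\int\|u\|K,\ \Sigma(\gamma)\int K^2)$. Its bias bound is reached under the law of $Y^+$ in Section 5.2.1.

Let $K_0=c(1-\|u\|)_+$ with $c=(p+1)/|S|$. If a density $K$ has the same first moment $p/(p+2)$, then
$$\int KK_0\ge c\int K(1-\|u\|)=\int K_0^2=\frac{2c}{p+2}.$$
Hence $\int K^2\ge\int K_0^2$, so the best kernel constant is $\mathcal J(K_0,0)=c_p^\triangle$. Theorem 3(i), and Corollary 1(i) applied to $K_0$, give $c_p\le C_p(\gamma)<c_p^\triangle$.

By Theorems 1 and 2, both sets of accuracies are stable under $(b,s^2)\mapsto(\lambda b,\lambda^{-p}s^2)$. The minimum of $(b^2+s^2)^{1/2}$ along such a curve is $(b^ps^2)^{1/(p+2)}$ times a constant depending only on $p$. This gives the formula for the ratio of errors.

Finally, put $k=p+2$. Then $c_p/c_p^\triangle=\mathrm e^2k^k\mathrm e^{-k}/(2\,k!)$, and Stirling's bound gives
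$$\log\frac{c_p}{c_p^\triangle}-k\log0.916\ \ge\ 0.3879-\frac{\log k}2-\frac1{12k}+0.0877\,k.$$
The right-hand side exceeds $0.004$ for $k=3,4,5,6$, and is increasing for $k\ge6$. $\square$
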